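# Global Optimization with Lipschitzian First Derivatives in an Arbitrary Norm: When Few Trials Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of a function and its gradient a randomized method needs to approximate the global minimum, when the gradient is Lipschitzian in an arbitrary norm. Accuracy is measured relative to the Lipschitz constant times the squared radius of the search domain. If the evaluations are confined to a convex region of comparable radius, their optimal number lies between powers of one geometric quantity, taken at two scales. The exponents depend on the accuracy but not on the dimension. Consequently, polynomially many evaluations suffice at every fixed accuracy exactly when the domain is nearly covered by polytopes with polynomially many vertices in that region. If the Lipschitz condition holds everywhere and evaluations are unrestricted, a dimension-free number suffices at every fixed accuracy exactly when the domain is nearly covered by zonotopes with generators of bounded total length. For the $N$-dimensional hypercube in the $\ell_1$ norm and small accuracy $\varepsilon\ge 1/N$, the optimal number is $e^{\Theta(1/\varepsilon)}$, while methods that stay inside the hypercube need $e^{\Omega(N)}$. Our methods do not use the Lipschitz constant.

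**Key words:** Global optimization, Lipschitzian first derivatives, unknown Lipschitz constant, curse of dimensionality, randomized methods.

## 1. Introduction

Let $\|\cdot\|$ be any norm on $\mathbb R^N$, with unit ball $B$ and dual norm $\|\cdot\|_*$. We are concerned with the multiextremal problem

$$\min f(y),\quad y\in D, \tag{1.1}$$

where $D$ is compact. After a shift and a rescaling of the norm, $0\in D\subset B$.

The classical assumption is

$$|f(y)-f(y')|\le K_0\|y-y'\|. \tag{1.2}$$

Under (1.2) a well can be hidden in any ball that contains no evaluation point, so a method has to cover $D$ by small balls. Breiman and Cutler (1993), Gergel (1997) and Sergeyev and Kvasov (2015), among others, accelerate the search by using derivatives and assuming

$$\|\nabla f(y)-\nabla f(y')\|_*\le L\|y-y'\|,\qquad y,y'\in\Omega. \tag{1.3}$$

Here $f$ is continuously differentiable, and $\Omega\supset D$ is a closed convex set. A *trial* is an evaluation of $f$ and $\nabla f$ at a point of $\Omega$. In Euclidean geometry, (1.3) enlarges the balls but leaves the cost exponential in $N$ (see Nemirovsky and Yudin (1983)).

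Two features of the formulation in Gergel (1997) suggest that this is not the whole answer. His condition involves only derivatives along segments, so it makes sense in every norm. Also, he imposes it on all of $\mathbb R^N$, although every trial of his method lies in the hypercube $D$. We ask for which norms, domains and regions $\Omega$ condition (1.3) removes the curse of dimensionality. As in that paper, $L$ may be unknown.

For $0<\varepsilon\le1$, let $n(\varepsilon,\Omega)$ be the least $n$ for which some randomized adaptive method makes at most $n$ trials and returns $\hat y\in D$ with

$$\Pr\{f(\hat y)\le \min_D f+\varepsilon L\}\ge 2/3$$

for every $f$ satisfying (1.3). Our lower bounds hold even if $L$ is known.

Put $h(\theta)=\max_{y\in D}\langle\theta,y\rangle$, and for $\delta>0$ consider the half-spaces

$$H(\theta,\delta)=\{z:\langle\theta,z\rangle\ge h(\theta)-\delta\},\qquad \|\theta\|_*\le1. \tag{1.4}$$

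The *piercing number* $\tau(\delta,\Omega)$ is the infimum of all $K$ such that some finitely supported probability measure on $\Omega$ gives each of these half-spaces mass at least $1/K$. Throughout, $C$ and $c$ are positive absolute constants.

Our main result (Theorem 3) is that, whenever $\Omega\subset RB$ with $R\ge1$,

$$\tfrac23\,\tau(3\sqrt\varepsilon,\Omega)-1\ \le\ n(\varepsilon,\Omega)\ \le\ \bigl(2\tau(\varepsilon/8,\Omega)\bigr)^{CR^2/\varepsilon}. \tag{1.5}$$

The dimension does not appear. Under (1.3), the difficulty of global search is thus governed by hitting half-spaces, which can be exponentially easier than hitting balls. We also obtain the following.

* For bounded $R$, polynomially many trials suffice at every fixed accuracy if and only if $D$ is nearly covered by polytopes with polynomially many vertices in $\Omega$ (Corollary 1).
* For $\Omega=\mathbb R^N$, a dimension-free number suffices at every fixed accuracy if and only if $D$ is nearly covered by zonotopes with generators of bounded total length (Theorem 4 and Corollary 2).
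* For the hypercube in the $\ell_1$ norm, with $\Omega$ its circumscribed ball, $e^{O(1/\varepsilon)}$ trials and $Ne^{O(1/\varepsilon^2)}$ arithmetic operations suffice (Theorem 1). The number of trials is optimal up to the constant in the exponent for small $\varepsilon\ge1/N$. This class consists essentially of the functions with a common bound on all second partial derivatives.

Apart from Theorem 1, the results count trials only.

The closest positive results known to us concern special domains or special functions. Approximation schemes exist on the simplex (Bomze and de Klerk (2002), de Klerk *et al.* (2008)) and under an $\ell_1$ constraint (Mintz and Aswani (2016)). On the hypercube they exist for explicitly given dense polynomials of fixed degree (Arora *et al.* (1999), Mathieu and Schudy (2008), Yaroslavtsev (2014)). Cartis *et al.* (2024) assume that $f$ varies only along a fixed subspace of low dimension. On the negative side, Novak and Woźniakowski (2009) and Doerr and Mayer (2019) prove exponential lower bounds for recovering smooth functions from information within a hypercube. The left inequality in (1.5) extends the ridge-function argument of Doerr and Mayer. The main new points are the right inequality and the converse for unrestricted trials.

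We also use several known ideas:

* Maurey's averaging (Pisier (1981));
* enumeration of signs on a random set of coordinates (Arora *et al.* (1999));
* comparison with a fictitious solution (Mathieu and Schudy (2008));
* online learning of nonconvex steps (Cutkosky *et al.* (2023));
* the span of sampled gradients (Constantine (2015)).

That smooth functions can be rigid in non-Euclidean norms is known qualitatively in Banach space theory (see Hájek and Johanis (2014)).

Section 2 treats the hypercube and Section 3 an arbitrary domain. Section 4 proves the lower bounds and the criteria. Section 5 shows by examples how sharp the estimates are.

## 2. Algorithm for the Hypercube

APPROACH. We replace a point of $D$ by an average of $k$ random points of $\Omega$. Condition (1.3) makes the expected value of $f$ nearly unchanged, even when the average is far from the original point.

We state this for any convex $\Omega$ with $0\in\Omega\subset RB$, and put $\Lambda=LR^2$. Let $\nu$ be a finitely supported probability measure on $\Omega$. For a function $w$ on its support, put $Aw=\int z\,w(z)\,d\nu(z)$. If $w$ is a probability density, let $\mathbb E_w$ refer to independent $Z_1,\dots,Z_k$ with law $w\nu$, and define

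$$Y=\frac1k\sum_{i=1}^kZ_i,\qquad F(w)=\mathbb E_wf(Y),\qquad G(w)=\mathbb E_w\nabla f(Y).$$

LEMMA 1. *Let (1.3) hold, let $w,w'$ be densities, and put $w_t=(1-t)w+tw'$. Then*

$$|F(w)-f(Aw)|\le 2\Lambda/k, \tag{2.1}$$

$$\Bigl|F(w')-F(w)-\int_0^1\langle G(w_t),A(w'-w)\rangle\,dt\Bigr|\le\frac{3\Lambda}{2k}\int|w'-w|\,d\nu. \tag{2.2}$$

*Proof.* By (1.3), for $y,y'\in\Omega$,

$$|f(y')-f(y)-\langle\nabla f(y),y'-y\rangle|\le \tfrac12L\|y'-y\|^2. \tag{2.3}$$

The points $Y_i=(Z_1+\dots+Z_i+(k-i)Aw)/k$ lie in $\Omega$ and lead from $Aw$ to $Y$. Each increment has conditional mean zero and norm at most $2R/k$. By (2.3), it changes the expectation of $f$ by at most $2\Lambda/k^2$. This gives (2.1).

Put $Y'=Y-Z_k/k\in\Omega$ and $v=w'-w$. By symmetry,

$$\frac{d}{dt}F(w_t)=k\int \mathbb E_{w_t}f(Y'+z/k)\,v(z)\,d\nu(z).$$

Apply (2.3) at $Y'$ and use $\int v\,d\nu=0$. The derivative differs from $\langle\mathbb E_{w_t}\nabla f(Y'),Av\rangle$ by at most $\frac{\Lambda}{2k}\int|v|\,d\nu$. Replacing $Y'$ by $Y$ costs at most $\frac{LR}{k}\|Av\|\le\frac\Lambda k\int|v|\,d\nu$. Integration over $t$ gives (2.2). ∎

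Now let $D=[-1,1]^N$. Since the norm is arbitrary, this covers every box. With $e_j$ the coordinate vectors, put

$$P=\sum_j\|e_j\|,\qquad \pi_j=\|e_j\|/P,\qquad \Omega=\operatorname{conv}\{\pm e_j/\pi_j\}. \tag{2.4}$$

Then $D\subset\Omega\subset PB$, so we take $\Lambda=LP^2$. Let $\nu$ have mass $\pi_j/2$ at each point $\pm e_j/\pi_j$. For $y\in D$, the density $w_y(\pm e_j/\pi_j)=1\pm y_j$ satisfies $Aw_y=y$. We write $F(y)$ and $G(y)$ for $F(w_y)$ and $G(w_y)$.

We shall use the mutually dual Euclidean norms

$$|y|^2=\sum_j\pi_jy_j^2,\qquad |g|_\circ^2=\sum_jg_j^2/\pi_j .$$

Note that $|y|\le1$ on $D$ and $|g|_\circ\le P\|g\|_*$.

A *batch* is formed as follows. Draw indices $j_1,\dots,j_k$ with law $\pi$ and numbers $\xi_1,\dots,\xi_k$ uniform on $[-1,1]$, all independently. Make trials at the $2^k$ points

$$\frac1k\sum_{i=1}^k s_i\,e_{j_i}/\pi_{j_i},\qquad s\in\{-1,1\}^k.$$

The *response* of the batch to $y\in D$ is the gradient found for the signs $s_i=\operatorname{sign}(y_{j_i}-\xi_i)$, with $\operatorname{sign}0=1$. For fixed $y$, it has the law of $\nabla f(Y)$ under $\mathbb E_{w_y}$. One batch therefore serves all points of $D$.

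SCHEME. The only parameter is an integer $k\ge1$. Put $m=8k^2+25$.

1. Form $k$ batches numbered $0,\dots,k-1$, and $m$ further groups of $k$ batches, all independently.

2. Consider every way of choosing one computed gradient $g_t$ from each batch $t=0,\dots,k-1$. Put $\Gamma_0=0$, $S_0=0$ and
$$\Gamma_t=g_1+\dots+g_t,\qquad S_t^2=\sum_{i=1}^t|g_i-g_{i-1}|_\circ^2 .$$
With a fixed rule for ties, compute
$$u_t=\arg\min_{u\in D}\bigl\{\langle\Gamma_{t-1}+g_{t-1},u\rangle+\tfrac12S_{t-1}|u|^2\bigr\},\qquad 1\le t\le k. \tag{2.5}$$
Call $(u_1+\dots+u_k)/k$ a *candidate*.

3. For each candidate $y$ and each of the $m$ groups, compute
$$\frac1k\sum_{t=0}^{k-1}\langle \tilde g_t,y\rangle, \tag{2.6}$$
where $\tilde g_t$ is the response of batch $t$ of the group to $ty/k$. The *characteristic* of $y$ is the median of these $m$ numbers.

4. Return a candidate $\hat y$ with the least characteristic.

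CONVERGENCE. Rule (2.5) combines the optimistic rule of Rakhlin and Sridharan (2013) with the scale-free rule of Orabona and Pál (2018). We include its analysis for completeness.

LEMMA 2. *For all vectors $g_0,\dots,g_k$ and all $y\in D$,*
$$\sum_{t=1}^k\langle g_t,u_t-y\rangle\le\tfrac72S_k.$$

*Proof.* Put $d_t=|g_t-g_{t-1}|_\circ$ and $M_t=\min_{u\in D}\{\langle\Gamma_t,u\rangle+\frac12S_t|u|^2\}$. At any $u\in D$, the function in (2.5) exceeds its minimum by at least $\frac12S_{t-1}|u-u_t|^2$. Adding $\langle g_t-g_{t-1},u\rangle$ and using $S_t\ge S_{t-1}$, we get

$$\langle\Gamma_t,u\rangle+\tfrac12S_t|u|^2\ge M_{t-1}+\langle g_t,u_t\rangle-\bigl(d_t|u-u_t|-\tfrac12S_{t-1}|u-u_t|^2\bigr).$$

The bracket is at most $3(S_t-S_{t-1})$. This is clear if $d_t=0$. Otherwise, since $|u-u_t|\le2$, the bracket is at most

$$\frac{d_t^2}{\max(d_t/2,\,2S_{t-1})}\le\frac{3d_t^2}{2S_{t-1}+d_t}\le3(S_t-S_{t-1}).$$

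Minimize over $u$ and sum over $t$. The claim follows from $M_0=0$ and $M_k\le\langle\Gamma_k,y\rangle+S_k/2$. ∎

THEOREM 1. *Let $D=[-1,1]^N$, and let (1.3) hold on the set $\Omega$ from (2.4). The method makes $O(k^32^k)$ trials and $O(k^42^{k^2}N)$ arithmetic operations. With probability at least $2/3$,*

$$f(\hat y)\le\min_Df+106\,LP^2/k.$$

*Proof.* There are at most $2^{k^2}$ candidates, and (2.5) separates into $N$ univariate quadratic problems. This gives the two counts.

We first record three estimates. Changing one $Z_i$ changes $\nabla f(Y)$ by at most $2\Lambda/k$ in the norm $|\cdot|_\circ$. The Efron–Stein inequality, applied to each coordinate, gives

$$\mathbb E_{w_y}|\nabla f(Y)-G(y)|_\circ^2\le2\Lambda^2/k. \tag{2.7}$$

Generate $Y$ for $y$ and $\tilde Y$ for $y'$ from the same $j_i,\xi_i$. Then $\mathbb E\|Y-\tilde Y\|\le P\sum_j\pi_j|y_j-y_j'|\le P|y-y'|$, so

$$|G(y)-G(y')|_\circ\le\Lambda|y-y'|. \tag{2.8}$$

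Since $\int|w_y-w_{y'}|\,d\nu\le|y-y'|$, (2.2) and (2.8) yield

$$|F(y')-F(y)-\langle G(y),y'-y\rangle|\le\frac\Lambda2|y'-y|^2+\frac{3\Lambda}{2k}|y'-y|. \tag{2.9}$$

Next we show that a good candidate is likely to exist. Let $y^*$ minimize $F$ on $D$. For the analysis only, add an independent batch with number $k$. Define recursively $x_{-1}=x_0=y^*$ and

$$x_t=\frac{u_1+\dots+u_t+(k-t)y^*}{k}\in D,$$

where $g_t$ is the response of batch $t$ to $x_{t-1}$, and $u_t$ is given by (2.5). The point $x_k$ is determined by $g_0,\dots,g_{k-1}$ alone, so it is a candidate.

Batch $t$ is independent of $(x_{t-1},u_t)$. Also, $x_t-x_{t-1}=(u_t-y^*)/k$ has length at most $2/k$. Hence (2.9) gives

$$\mathbb E\,[F(x_t)-F(x_{t-1})]\le\frac1k\,\mathbb E\langle g_t,u_t-y^*\rangle+\frac{5\Lambda}{k^2}.$$

By (2.7) and (2.8),

$$\bigl(\mathbb E|g_t-g_{t-1}|_\circ^2\bigr)^{1/2}\le 2\Lambda\sqrt{2/k}+2\Lambda/k\le5\Lambda/\sqrt k,$$

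so $\mathbb ES_k\le5\Lambda$. Summing over $t$ and applying Lemma 2, we obtain $\mathbb E[F(x_k)-F(y^*)]\le23\Lambda/k$. The difference is nonnegative, so with probability at least $3/4$ it is at most $92\Lambda/k$.

It remains to compare the candidates, which are independent of the $m$ groups. Fix a candidate $y$. By (2.9), the mean of (2.6) is within $2\Lambda/k$ of $F(y)-F(0)$. By (2.7), its variance is at most $2\Lambda^2/k^2$. So (2.6) is within $5\Lambda/k$ of $F(y)-F(0)$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-m/8}$.

Since $2^{k^2}e^{-m/8}<1/12$, we have $F(\hat y)\le F(y^*)+102\Lambda/k$ with probability at least $2/3$. Two applications of (2.1) finish the proof. ∎

REMARK 1. For $\|y\|=(\frac1N\sum|y_j|^p)^{1/p}$ we have $P=N^{1-1/p}$. Accuracy $\varepsilon L$ then takes $\exp(O(N^{2-2/p}/\varepsilon))$ trials. At fixed $\varepsilon$ this is subexponential in $N$ for every $p<2$, and independent of $N$ for $p=1$. The case $p=1$ contains dense Max-Cut. The factor $2^{O(1/\varepsilon^2)}$ in the running time is the one obtained for that problem by Mathieu and Schudy (2008).

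## 3. Algorithm for an Arbitrary Domain

APPROACH. Let $\Omega\subset RB$ with $R\ge1$, and again put $\Lambda=LR^2$. For $K\ge2$, let $W$ be the set of probability densities $w\le K$ with respect to $\nu$. We call $\nu$ a *$(K,\delta)$-design* if

$$D\subset AW+\delta B. \tag{3.1}$$

The set $AW$ is a zonoid trimmed region in the sense of Koshevoy and Mosler (1997). The measure of Section 2 is a $(2,0)$-design.

LEMMA 3. *There is a $(2\tau(\delta,\Omega),\delta)$-design on $\Omega$.*

*Proof.* Put $K=2\tau(\delta,\Omega)$. This is finite, because a finite $\delta$-net of $D$ meets all the half-spaces (1.4). Take $\nu$ giving each of them mass at least $1/K$.

The set $AW$ is compact and convex. If some $y\in D$ violates (3.1), there is $\theta$ with $\|\theta\|_*=1$ such that $\langle\theta,Aw\rangle<\langle\theta,y\rangle-\delta$ for all $w\in W$. But the normalized indicator of $H(\theta,\delta)$ belongs to $W$ and violates this inequality. ∎

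Trials at averages of $k$ points drawn from $\nu$ let us estimate $F(w)$ for any one $w\in W$. The difficulty is to do so for all $w$ at once without a factor depending on $N$. We use the gradients to divide $D$ into cells on which $f$ is almost affine. The number of cells will not depend on $N$, though the cells may have large diameter.

SCHEME. The data are a $(K,\delta)$-design with $\delta\le1$ and an integer $k\ge1$. A *sample* consists of independent $Z_1,\dots,Z_k$ with law $\nu$, together with a trial at their average $Y$. Put

$$n_1=\lceil24k^4K^{2k+2}\rceil,\qquad n_2=\bigl\lceil k^2K^{2k}\bigl(n_1\log(1+2k\sqrt K)+3\bigr)\bigr\rceil .$$

1. Make a trial at $0$, and put $f_0(y)=f(y)-f(0)-\langle\nabla f(0),y\rangle$.

2. Take $n_1$ samples. Regard each $\phi_Y(z)=\langle\nabla f_0(Y),z\rangle$ as an element of $L_2(\nu)$. Let $\Pi$ be the orthogonal projection onto their span.

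3. Choose a maximal set $W_0\subset W$ whose images under $\Pi$ are pairwise more than $1/k$ apart. For $w'\in W_0$ define the cell
$$D(w')=\{y\in D:\ \|Aw-y\|\le\delta\ \text{ and }\ \|\Pi(w-w')\|_{L_2}\le1/k\ \text{ for some }w\in W\}.$$
The cells are compact, and by (3.1) they cover $D$.

4. Take $n_2$ new samples. For $w'\in W_0$, let $\hat F(w')$ be the mean of $w'(Z_1)\cdots w'(Z_k)f_0(Y)$ over them.

5. Give each nonempty cell the characteristic
$$\hat F(w')+\min_{y\in D(w')}\langle\nabla f(0),y\rangle .$$
Choose a cell with the least characteristic, and return the corresponding minimizer $\hat y$.

CONVERGENCE.

THEOREM 2. *Let (1.3) hold, and let a $(K,\delta)$-design on $\Omega\subset RB$ be given, with $K\ge2$ and $\delta\le1$. The method makes at most $K^{Ck}$ trials. With probability at least $2/3$,*

$$|f_0(y)-\hat F(w')|\le2L\delta+8\Lambda/k\qquad\text{for all }w'\in W_0,\ y\in D(w'), \tag{3.2}$$

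*and consequently $f(\hat y)\le\min_Df+4L\delta+16\Lambda/k$.*

*Proof.* The bound on $1+n_1+n_2$ follows from $K\ge2$. Below, $F$ and $G$ refer to $f_0$, which also satisfies (1.3). On $\Omega$ we have $\|\nabla f_0(y)\|_*\le L\|y\|$. Hence $|f_0|\le\Lambda/2$ and $|\phi_Y|\le\Lambda$.

Let $\Sigma=\mathbb E\,\phi_Y\otimes\phi_Y$ for one sample, and let $\hat\Sigma$ be the mean of $\phi_Y\otimes\phi_Y$ over step 2. In the Hilbert–Schmidt norm, $\mathbb E\|\Sigma-\hat\Sigma\|_{HS}^2\le\Lambda^4/n_1$. So with probability at least $5/6$,

$$\|\Sigma-\hat\Sigma\|_{HS}\le\Lambda^2\sqrt{6/n_1}\le\frac{\Lambda^2}{2k^2K^{k+1}}. \tag{3.3}$$

Assume (3.3). Take $w,w'\in W$ with $\|\Pi(w'-w)\|_{L_2}\le1/k$, and put $v=(I-\Pi)(w'-w)$. Then $\hat\Sigma v=0$. Since $w,w'\ge0$,

$$\|v\|_{L_2}^2\le\|w\|_{L_2}^2+\|w'\|_{L_2}^2\le2K.$$

The density of $(w_t\nu)^{\otimes k}$ with respect to $\nu^{\otimes k}$ is at most $K^k$. Therefore

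$$\mathbb E_{w_t}\langle\phi_Y,v\rangle_{L_2}^2\le K^k\langle(\Sigma-\hat\Sigma)v,v\rangle_{L_2}\le\Lambda^2/k^2 .$$

Also $|\langle\phi_Y,\Pi(w'-w)\rangle_{L_2}|\le\Lambda/k$. Together these give

$$|\langle G(w_t),A(w'-w)\rangle|=|\mathbb E_{w_t}\langle\phi_Y,w'-w\rangle_{L_2}|\le2\Lambda/k.$$

By (2.2) we conclude that

$$|F(w)-F(w')|\le5\Lambda/k. \tag{3.4}$$

The set $\Pi W$ lies in a ball of radius $\sqrt K$ and dimension at most $n_1$. Comparing volumes, $|W_0|\le(1+2k\sqrt K)^{n_1}$. Given $W_0$, each $\hat F(w')$ is a mean of independent terms with expectation $F(w')$ and absolute value at most $K^k\Lambda/2$. By Hoeffding's inequality,

$$|\hat F(w')-F(w')|\le\Lambda/k\quad\text{for all }w'\in W_0, \tag{3.5}$$

except with probability at most $2|W_0|\exp(-2n_2/(k^2K^{2k}))<1/6$.

Finally, let $y\in D(w')$, and let $w$ be as in the definition of the cell. The segment from $y$ to $Aw$ lies in $\Omega\cap2B$, so $|f_0(y)-f_0(Aw)|\le2L\delta$. Adding (2.1), (3.4) and (3.5) gives (3.2). Applying (3.2) at $\hat y$ and at a global minimizer gives the last claim. ∎

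REMARK 2. In both methods the trial points are independent of $f$ and $L$, so all trials can be made in parallel. Inequality (3.2) recovers $f$ uniformly on $D$. We make no claim about the cost of constructing a design or of carrying out steps 3–5.

## 4. Conditions of Tractability

The lower bounds use the usual comparison with the zero function.

LEMMA 4. *Let $f$ be a random function that always satisfies (1.3) and $\min_Df<-\varepsilon L$. Suppose that $\Pr\{(f(z),\nabla f(z))\ne0\}\le q$ for each $z\in\Omega$. Then $n(\varepsilon,\Omega)+1\ge2/(3q)$.*

*Proof.* Fix the internal randomness of a method with $n$ trials, and run it on the zero function. This gives at most $n+1$ points, including the answer. With probability at least $1-(n+1)q$, both $f$ and $\nabla f$ vanish at all of them. The run on $f$ is then the same, and it fails. Averaging gives $(n+1)q\ge2/3$. ∎

LEMMA 5. *Let $\Omega\subset RB$. There is a random $\theta$, taking finitely many values in the dual unit ball, such that*

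$$\Pr\{z\in H(\theta,\delta)\}\le1/\tau(2\delta,\Omega)\qquad\text{for every }z\in\Omega.$$

*Proof.* Let $\Theta$ be a finite $\delta/(R+1)$-net of the dual unit ball. Consider the game in which one player picks $z\in\Omega$, the other picks $\theta\in\Theta$, and the first wins if $z\in H(\theta,\delta)$. The points $z$ have only finitely many winning patterns, so this is a finite game. Let $v>0$ be its value.

For every $\theta'$ in the dual ball there is $\theta\in\Theta$ with $\Omega\cap H(\theta,\delta)\subset H(\theta',2\delta)$. An optimal strategy of the first player therefore shows that $\tau(2\delta,\Omega)\le1/v$. An optimal strategy of the second player is the required law. ∎

THEOREM 3. *For every norm, every compact $D$ with $0\in D\subset B$, every closed convex $\Omega$ with $D\subset\Omega\subset RB$ and $R\ge1$, and every $\varepsilon\in(0,1]$,*

$$\tfrac23\,\tau(3\sqrt\varepsilon,\Omega)-1\le n(\varepsilon,\Omega)\le\bigl(2\tau(\varepsilon/8,\Omega)\bigr)^{CR^2/\varepsilon}.$$

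*Proof.* For the upper bound, apply Lemma 3 and Theorem 2 with $\delta=\varepsilon/8$ and $k=\lceil32R^2/\varepsilon\rceil$.

For the lower bound, take $\delta=\frac32\sqrt\varepsilon$ and $\theta$ from Lemma 5. The function

$$f_\theta(z)=-\tfrac12L\bigl(\langle\theta,z\rangle-h(\theta)+\delta\bigr)_+^2 \tag{4.1}$$

satisfies (1.3), and it vanishes with its gradient outside $H(\theta,\delta)$. Its minimum on $D$ is $-L\delta^2/2<-\varepsilon L$. Now apply Lemma 4. ∎

Let $V(\delta,\Omega)$ be the least size of a set $S\subset\Omega$ with $D\subset\operatorname{conv}S+\delta B$.

COROLLARY 1. *Consider a sequence of problems, one in each dimension $N$, with $\Omega\subset RB$ for a fixed $R$. The following are equivalent.*

*(1) For each $\varepsilon$, the number $n(\varepsilon,\Omega)$ is bounded by a polynomial in $N$.*

*(2) For each $\delta$, the number $V(\delta,\Omega)$ is bounded by a polynomial in $N$.*

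*Proof.* By separation, $D\subset\operatorname{conv}S+\delta B$ holds exactly when $S$ meets all the half-spaces (1.4). The uniform measure on $S$ then shows that $\tau\le V$.

Conversely, by the theorem of Haussler and Welzl (1987), the support of a finitely supported probability measure on $\mathbb R^N$ contains at most $CNK\log(2NK)$ points that together meet every half-space of mass at least $1/K$. So $V\le CN\tau\log(2N\tau)$. Now use Theorem 3. ∎

UNRESTRICTED TRIALS. When $\Omega=\mathbb R^N$, the functions (4.1) are easily detected from distant points. We shall switch them off wherever a trial would detect too many of them. Define

$$\rho(\delta)=\inf\{p\ge3:\ \tau(\delta,\sqrt p\,B)\le e^{2p}\}.$$

THEOREM 4. *For every norm, every compact $D$ with $0\in D\subset B$, and every $\varepsilon\in(0,1]$,*

$$\tfrac15\exp\bigl(\tfrac12\rho(40\sqrt\varepsilon)\bigr)-1\le n(\varepsilon,\mathbb R^N)\le\exp\bigl(C\rho(\varepsilon/8)^2/\varepsilon\bigr).$$

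*Proof.* The upper bound is Theorem 3 for $\Omega=\sqrt p\,B$ with $p=2\rho(\varepsilon/8)$.

For the lower bound, put $n=n(\varepsilon,\mathbb R^N)$, $p=2\log(5n+5)\ge3$ and $\delta=20\sqrt\varepsilon$. It suffices to prove that $\tau(2\delta,\sqrt p\,B)\le e^{2p}$. Suppose not. Then Lemma 5 gives a random $\theta$ with

$$\Pr\{z\in H(\theta,\delta)\}\le e^{-p}/p\qquad\text{whenever }\|z\|\le\sqrt p . \tag{4.2}$$

Let $\|u\|\le1$. Since $h(\theta)\le1$, applying (4.2) to $\pm\sqrt p\,u$ gives

$$\Pr\{|\langle\theta,u\rangle|\ge p^{-1/2}\}\le2e^{-p}/p. \tag{4.3}$$

Choose a $C^2$ function $\chi:\mathbb R\to[-1,0]$ that equals $-1$ on $(-\infty,-\delta]$ and $0$ on $[0,\infty)$, with $|\chi'|\le2/\delta$ and $|\chi''|\le6/\delta^2$. A shifted and rescaled copy of $6t^5-15t^4+10t^3$, $0\le t\le1$, provides the middle part. Define

$$a_\theta(z)=\chi\bigl(\langle\theta,z\rangle-h(\theta)\bigr),\qquad \Phi(z)=\frac1p\log\mathbb E\,e^{pa_\theta(z)}\in[-1,0],$$

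$$\psi_\theta=a_\theta-\Phi-\tfrac12,\qquad f_\theta=-\frac{L\delta^2}{56}\,(\psi_\theta)_+^2 .$$

We check the three hypotheses of Lemma 4 on $\mathbb R^N$.

(1) *Condition (1.3).* Let $\mathbb E_z$ denote expectation over $\theta$ with the additional density $e^{p(a_\theta(z)-\Phi(z))}$, which is at most $e^p$. Let $\|u\|,\|v\|\le1$. By (4.3) and $|\langle\theta,u\rangle|\le1$,

$$\mathbb E_z\langle\theta,u\rangle^2\le3/p\le1\qquad\text{for every }z\in\mathbb R^N .$$

Differentiation gives

$$\partial_u\Phi=\mathbb E_z\,\partial_ua_\theta,\qquad \partial_u\partial_v\Phi=\mathbb E_z\,\partial_u\partial_va_\theta+p\operatorname{Cov}_z(\partial_ua_\theta,\partial_va_\theta).$$

Hence $|\partial_u\Phi|\le2/\delta$ and

$$|\partial_u\partial_v\Phi|\le\frac6{\delta^2}+p\cdot\frac4{\delta^2}\cdot\frac3p=\frac{18}{\delta^2}.$$

It follows that $\psi_\theta\le1/2$, $|\partial_u\psi_\theta|\le4/\delta$ and $|\partial_u\partial_v\psi_\theta|\le24/\delta^2$. So $2(\psi_\theta)_+\partial_u\psi_\theta$ has Lipschitz constant at most $2(16+12)/\delta^2=56/\delta^2$. This is (1.3) for $f_\theta$.

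(2) *Depth.* For $y\in D$, (4.2) gives $\mathbb Ee^{pa_\theta(y)}\le(1+1/p)e^{-p}$. Thus $\Phi(y)\le-1+p^{-2}\le-8/9$. Given $\theta$, take $y\in D$ with $\langle\theta,y\rangle=h(\theta)$. Then $a_\theta(y)=0$ and $\psi_\theta(y)\ge7/18$, so

$$f_\theta(y)<-L\delta^2/400=-\varepsilon L.$$

(3) *Probability of detection.* The function $f_\theta$ and its gradient vanish at $z$ unless $e^{pa_\theta(z)}>e^{p/2}\,\mathbb Ee^{pa_\theta(z)}$. By Markov's inequality, this has probability at most $e^{-p/2}$ for every $z\in\mathbb R^N$.

Lemma 4 now gives $n+1\ge\frac23e^{p/2}=\frac{10}3(n+1)$, a contradiction. ∎

A *zonotope* $\sum_i[-v_i,v_i]$ is a linear image of a hypercube. The next result shows that the situation of Section 2 is essentially the only source of dimension-free bounds.

COROLLARY 2. *For any family of problems with $\Omega=\mathbb R^N$, in any dimensions and norms, the following are equivalent.*

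*(1) For each $\varepsilon$, the numbers $n(\varepsilon,\mathbb R^N)$ are bounded over the family.*

*(2) For each $\delta>0$ there is $P<\infty$ such that every domain of the family satisfies*

$$D\subset\sum_i[-v_i,v_i]+\delta B$$

*for some finite set of vectors with $\sum_i\|v_i\|\le P$.*

*Proof.* Assume (1) and fix $\delta\le1$. By Theorem 4, one value of $p$ gives $\tau(\delta,\sqrt p\,B)\le e^{2p}$ for the whole family. Lemma 3 provides a $(K,\delta)$-design on $\sqrt p\,B$ with $K\le2e^{2p}$. The set $AW$ lies in the zonotope generated by the vectors $K\nu(\{z\})z$. Their total length is at most $K\sqrt p$, which proves (2).

Assume (2), and take $\delta=\varepsilon/8$. Enlarging the zonotope if necessary, we may suppose that the $v_i$ are nonzero and pairwise nonparallel, and that $\sum\|v_i\|=P\ge1$. Put mass $\|v_i\|/(2P)$ at each point $\pm Pv_i/\|v_i\|$. As in Section 2, the densities $1\pm t_i$ with $|t_i|\le1$ show that this is a $(2,\delta)$-design on $PB$. Theorem 2 then gives $n(\varepsilon,\mathbb R^N)\le\exp(CP^2/\varepsilon)$. ∎

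## 5. Test Problems

We use Euclidean wells in several examples. Put $r=3\sqrt\varepsilon$ and

$$\beta(u)=-\frac{(r^2-\|u\|_2^2)_+^2}{8r^2}.$$

This function is continuously differentiable, and off the sphere $\|u\|_2=r$ its Hessian has eigenvalues in $[-1,1/2]$. Let $U$ be a linear map with $\|Uy\|_2\le\|y\|$. For $b\in UD$, the function $L\beta(Uy-b)$ then satisfies (1.3) on $\mathbb R^N$, and its minimum on $D$ is $-9\varepsilon L/8$.

THE HYPERCUBE. Let $D=[-1,1]^N$ and $\|y\|=\frac1N\sum|y_j|$. For twice differentiable $f$, condition (1.3) means that $|\partial_i\partial_jf|\le L/N^2$ for all $i,j$. Here $P=1$, so Theorem 1 gives $n(\varepsilon,B)\le e^{C/\varepsilon}$.

This order is optimal even for unrestricted trials. Let $1/N\le\varepsilon\le1/616$ and $k=\lfloor1/(616\varepsilon)\rfloor$. Take $k$ disjoint blocks of $\lfloor N/k\rfloor$ coordinates, and let $Uy$ list the block sums divided by $N$. Then $UD$ contains a cube of side $1/k$. Choose $b$ uniformly in this cube. A Euclidean ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$. So Lemma 4 applies with

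$$q\le(18\pi e\,\varepsilon k)^{k/2}\le2^{-k}.$$

Trials inside $D$ cannot achieve this. Following Doerr and Mayer (2019), use (4.1) with $\delta=1/2$ and $\theta=s/N$, where $s$ is a random vertex of $D$. Hoeffding's inequality gives $q\le e^{-N/8}$ on $D$. Hence

$$n(\varepsilon,D)\ge\tfrac23e^{N/8}-1\qquad\text{for }\varepsilon<1/8.$$

This bound covers every partition method whose trials lie in the hypercube, including the diagonal methods.

Condition (1.2) cannot achieve it either. The function $-K_0(\frac14-\|y-s\|)_+$ vanishes near any given point of $\mathbb R^N$ with probability at least $1-e^{-N/8}$, so the proof of Lemma 4 applies. Table 1 collects these results.

*Table 1.* Trials needed on the hypercube in the $\ell_1$ norm, for small $\varepsilon\ge1/N$.

| Assumption | Error | Trial region | Number of trials |
|---|---|---|---|
| (1.2) | $\varepsilon K_0$ | $\mathbb R^N$ | $e^{\Omega(N)}$ |
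| (1.3) | $\varepsilon L$ | $D$ | $e^{\Omega(N)}$ |
| (1.3) | $\varepsilon L$ | $B$ or $\mathbb R^N$ | $e^{\Theta(1/\varepsilon)}$ |

THE $\ell_1$ BALL. Let $\|y\|=\sum|y_j|$ and $D=B$. Then $\tau(\delta,D)\le2N$.

Fix $\varepsilon\le1/72$, put $k=\lfloor1/(72\varepsilon)\rfloor$, and take $k$ disjoint blocks of $m=\lfloor N/k\rfloor$ coordinates. Let $U=I$ and $b=\frac1k\sum_ie_{j_i}$, with $j_i$ chosen independently and uniformly in block $i$. Two centres whose open wells meet differ in fewer than $k/4$ blocks. Hence $q\le2^km^{-3k/4}$, and $N^{c/\varepsilon}$ trials are needed for large $N$. So the exponent $1/\varepsilon$ in Theorem 3 cannot be improved in order.

Also, a point of $\sqrt p\,B$ lies in at most $2\sqrt p$ of the half-spaces $z_j\ge1/2$. Therefore $\rho(\delta)$ has order $\log N$ for $\delta\le1/2$. At fixed small accuracy, $\log n(\varepsilon,\mathbb R^N)$ thus has the order given by the lower bound in Theorem 4.

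THE EUCLIDEAN BALL. Let the norm be Euclidean and $D=B$. A centre $b$ uniform in $D$ gives $q\le r^N$. So $\log n(\varepsilon,\mathbb R^N)\ge cN$ for small $\varepsilon$.

By the usual estimate for spherical caps, the uniform measure on the sphere of radius $\sqrt p$ gives each half-space $H(\theta,0)$ mass at least $e^{-CN/p}$ when $4\le p\le N$. Discretizing this measure shows that $\rho(\delta)=O(\sqrt N)$. So the square in Theorem 4 cannot be removed.

## 6. Conclusions

For functions with Lipschitzian first derivatives in any norm, with trials in a region of bounded relative radius, the number of trials is controlled from both sides by piercing numbers of half-spaces. The upper bound is reached without adaptivity and without knowledge of the Lipschitz constant. This yields a necessary and sufficient condition for polynomial cost at fixed accuracy. A further construction yields one for dimension-free cost when trials are unrestricted. On the hypercube in the $\ell_1$ norm, the curse of dimensionality disappears if the derivative condition holds on the circumscribed ball and trials may be made there.

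The results concern moderate accuracy in high dimension. The constants are large, and we have made no numerical experiments. For unrestricted trials, Theorem 4 determines the logarithm of the cost only up to a square, so a criterion for polynomial cost remains open in that case.
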